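# Superexponential worst-case complexity of Rosen's gradient projection method with the largest-multiplier rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosen's gradient projection method is studied with exact line search and the largest-multiplier rule: the constraint with the largest wrong-signed multiplier is released whenever the norm of the projected gradient is at most a fixed multiple of that multiplier. On nondegenerate polytopes with $m\ge 2n$ constraints in $R^n$, $n$ large, the worst-case number of iterations is shown to be $(m/n)^{\Theta(n^2)}$, both for linear objectives and for the squared Euclidean distance to a point. Thus the method can need $2^{\Omega(n^2)}$ iterations on a polytope with at most $4^n$ faces. For linear objectives and a starting point on a face of fixed dimension $k\ge1$, the worst case over nondegenerate polytopes with at most $F$ faces is $\Theta(F^{k+1})$. The upper bounds do not depend on the numerical data. The lower bounds hold for every positive threshold, with unit constraint normals, and persist under small perturbations.

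**Key words.** Gradient projection method, Linear programming, Least-distance problem, Finite convergence, Worst-case complexity

## 1. Introduction

We are concerned with the linearly constrained problem

$$
\begin{array}{ll}\min & f(x)\\ \text{s.t.} & s_j(x)\ge 0,\quad j\in L=\{1,\dots,m\},\end{array}\tag{1.1}
$$

where $x\in R^n$ and the slacks $s_j$ are affine. The feasible set is denoted by $X$. Rosen's gradient projection method [1] moves along the projection of $-\nabla f$ onto the current face, and releases one constraint when this projection is small compared with a multiplier of the wrong sign. Its global convergence was a long-standing problem, settled by Du and Zhang ([2]-[3]). Many variants have been designed to improve it (such as [4]-[6]). In particular, Luo and Wang [6] measure the cost of an iteration by the projection matrices it requires, and propose a method which needs only one. This leads to the question of how many projections Rosen's method needs in total. We know of no earlier answer, even for linear $f$.

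For related methods much is known. Klee and Minty [7] showed that the simplex method can take exponentially many steps, and Amenta and Ziegler [8] unified many such examples as deformed products. Recent work treats large families of pivot rules [9], the active-set method under every pivot rule for certain nonlinear objectives ([10]-[11]), and Wolfe's minimum-norm-point method [12]. These examples force an algorithm through exponentially many *different* vertices or subsets. Rosen's method, however, can return to a face that it has left, so the number of faces gives no obvious bound. The closest phenomenon known to us is due to de Berg et al. [13]: a steepest descent path on a triangulated terrain can have quadratically many segments.

In this paper the worst case is determined for the largest-multiplier rule with a constant threshold, on nondegenerate polytopes. If $f$ is linear or $f(x)=\frac12\|x-\hat x\|^2$, and if $n\ge151$ and $m\ge2n$, the largest possible number of iterations lies between

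$$
(m/n)^{n^2/200}\qquad\text{and}\qquad (m/n)^{3n^2}.
$$

The method can therefore be far slower than the enumeration of all faces. If $f$ is linear and the starting point lies on a face of fixed dimension $k\ge1$, the worst case has the exact order $F^{k+1}$ in the number $F$ of faces.

For the upper bounds we attach an affine function to each face, and show that nonconsecutive iterates give these functions different sign patterns. For the lower bounds we store a $k$-digit counter in the position of the iterate *inside* its face. All the digits share one Klee–Minty type path, so that four more variables multiply the length of the run by an exponential factor.

Section 2 states the algorithm. The upper and lower bounds are proved in Sections 3 and 4. A small example is given in Section 5, and the last section discusses the scope of the results.

## 2. Description of Algorithm

For $x\in X$ let $J(x)=\{j\in L\mid s_j(x)=0\}$. We use the following assumptions.

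**H 2.1.** *The set $X$ is nonempty and bounded.*

**H 2.2.** *At each $x\in X$, the gradients $\nabla s_j$, $j\in J(x)$, are linearly independent.*

**H 2.3.** *Either $f$ is linear, or $f(x)=\frac12\|x-\hat x\|^2$ for some $\hat x\in R^n$.*

Let $F$ be the number of nonempty faces of $X$, including $X$. By H 2.2, every subset of an active set is itself the active set of a face, and a face with active set $J$ has dimension $n-|J|$.

For $I\subseteq L$, let $P_I$ be the orthogonal projection onto $\{v\mid \nabla s_j^Tv=0,\ j\in I\}$, and put $p_I=-P_I\nabla f(x)$. For $J=J(x)$, the multipliers $u_j$ are defined by

$$
-\nabla f(x)=p_J+\sum_{j\in J}u_j\nabla s_j. \tag{2.1}
$$

Thus $x$ is a KKT point if and only if $p_J=0$ and all $u_j\le0$. The method is the following (cf. [3]).

**Algorithm.** Choose $x^0\in X$ and a threshold $c>0$. Set $t=0$.

*Step 1.* Let $J=J(x^t)$ and compute (2.1). If $x^t$ is a KKT point, STOP.

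*Step 2.* If $J=\emptyset$, set $I_t=J$. Otherwise choose $h\in J$ with the largest $u_h$, and set
$$
I_t=\begin{cases}J,&\|p_J\|>c\,u_h,\\ J\setminus\{h\},&\|p_J\|\le c\,u_h.\end{cases}
$$

*Step 3.* Let $x^{t+1}$ minimize $f$ on the feasible part of the ray $\{x^t+\lambda p_{I_t}\mid\lambda\ge0\}$. Set $t=t+1$ and return to Step 1.

**Lemma 2.1.** *If the active gradients are independent, $h\in J$ and $I=J\setminus\{h\}$, then*
$$
\nabla s_h^Tp_I=u_h\|P_I\nabla s_h\|^2,\qquad P_I\nabla s_h\ne0. \tag{2.2}
$$
*Consequently, under H 2.2, the vector $p_{I_t}$ is a feasible descent direction.*

**Proof.** Applying $P_I$ to (2.1) gives $p_I=p_J+u_hP_I\nabla s_h$, which implies (2.2). If the algorithm has not stopped, then $p_J\neq0$ when $I_t=J$, and $u_h>0$ when $I_t\ne J$. In both cases $p_{I_t}$ is nonzero and feasible, and $\nabla f^Tp_{I_t}=-\|p_{I_t}\|^2$. ∎

**Remark 1.** Some textbooks (such as [14]) release a constraint only when $p_J=0$. For general nonlinear $f$, that version can remain forever in a wrong face. This is the reason for taking $c>0$.

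**Remark 2.** Let $f$ be a quadratic with positive definite Hessian $G$. The substitution $x\mapsto G^{1/2}x$ gives the second case of H 2.3, up to a constant. It also turns the variable-metric projection used in [6], with metric matrix $G^{-1}$, into $P_I$.

## 3. Finite Convergence of Algorithm

In this section H 2.1–H 2.3 hold. To each face, with active set $I$ and affine hull $M_I$, we attach a vector $v_I$ and an affine function $\psi_I$.

If $f$ is linear, put $g=-\nabla f$, take any $x_I\in M_I$, and define
$$
v_I=P_Ig,\qquad \psi_I(x)=(g-v_I)^T(x-x_I).
$$
If $f(x)=\frac12\|x-\hat x\|^2$, let $v_I$ be the point of $M_I$ nearest to $\hat x$, and define
$$
\psi_I(x)=(\hat x-v_I)^T(x-v_I).
$$
In both cases $\psi_I$ vanishes on $M_I$.

**Lemma 3.1.** *If $x^a$ and $x^b$ are iterates with $b\ge a+2$, then $\operatorname{sign}\psi_I(x^a)\ne\operatorname{sign}\psi_I(x^b)$ for some face, where signs are taken in $\{-1,0,1\}$.*

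**Proof.** Write $v_t=v_{I_t}$. Step $t$ moves in the direction $v_t$ in the linear case, and toward the point $v_t$ in the quadratic case. Since the line search is exact, $v_{t+1}\ne v_t$.

Choose $t_*\in\{a,\dots,b-1\}$ minimizing $\|v_t\|$ in the linear case, and maximizing $\|\hat x-v_t\|$ in the quadratic case. Let $v$ and $\psi$ be the vector and the function attached to $I_{t_*}$. We claim that, for $a\le t<b$:

1) if $v_t=v$, then $\psi(x^{t+1})=\psi(x^t)$;

2) if $v_t\neq v$ and $\psi(x^t)\ge0$, then $\psi(x^{t+1})>0$.

In the linear case, the derivative of $\psi$ along $v_t$ is
$$
(g-v)^Tv_t=\|v_t\|^2-v^Tv_t\ge\tfrac12\|v_t-v\|^2,
$$
and it is zero when $v_t=v$. This proves both statements.

In the quadratic case, $v_t=v$ implies $\psi_{I_t}=\psi$, so that $\psi(x^t)=\psi(x^{t+1})=0$. Furthermore, $\|\hat x-v_t\|\le\|\hat x-v\|$ gives $\psi(v_t)\ge\frac12\|v_t-v\|^2$. Since $x^{t+1}=(1-\lambda)x^t+\lambda v_t$ with $0<\lambda\le1$, statement 2) follows.

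Hence $\operatorname{sign}\psi(x^t)$ is nondecreasing for $a\le t\le b$, and it is zero at $t_*$. If the signs at $a$ and $b$ were equal, all these signs would be zero. By 2) we would get $v_a=v_{a+1}=v$, a contradiction. ∎

The next lemma is a standard count for hyperplane arrangements.

**Lemma 3.2.** *A family of $F$ affine functions has at most $(2F+1)^k$ sign vectors on an affine space of dimension $k$.*

**Proof.** The cases $F=0$ and $k=0$ are clear. The points with a given sign vector form a convex set. A further nonconstant function divides such a set into at most three parts, and divides it only if the set meets its zero hyperplane. By induction, the number of sign vectors is at most $(2F-1)^k+2(2F-1)^{k-1}\le(2F+1)^k$. ∎

**Theorem 3.3.** *Suppose that H 2.1–H 2.3 hold.*

*1) The algorithm stops at a minimizer after fewer than $(2F+1)^{n+1}$ iterations. This remains true if Step 2 is replaced by any rule choosing $I_t\subseteq J(x^t)$ so that $p_{I_t}$ is nonzero and feasible.*

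*2) If $f$ is linear and $x^0$ lies on a face of dimension $k$, the algorithm stops after fewer than $(2F+1)^{k+1}$ iterations.*

**Proof.** By Lemma 3.1, whose proof did not use the rule in Step 2, at most two iterates share a sign vector of the $F$ functions $\psi_I$. Lemma 3.2 gives 1).

If $f$ is linear, every step releases at most one constraint and ends by meeting a new one. So $|J(x^t)|$ is nondecreasing, and every iterate lies on a face of dimension at most $k$. Applying Lemma 3.2 on each such face bounds the number of iterates by $2F(2F+1)^k$. ∎

## 4. Superexponential Runs of Algorithm

Fix integers $q\ge2$, $d\ge1$ and $k\ge1$ with $q^d\ge8k^2$, and put
$$
N=q^d,\qquad b=\lfloor N/(4k^2)\rfloor\ge2,\qquad \varepsilon=1/(2N).
$$
The linear program will contain a *clock*, whose value $\kappa$ moves in $[0,N-1]$, and a *counter* with $k$ levels. In each round the clock rises to a position determined by the counter, one level advances, and the clock returns to zero. We first describe this path without a metric. We then scale the variables so that the algorithm follows it. Constraints are named by their slacks.

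We begin with the clock, which is a deformed product of polygons in the manner of [7]-[8]. Put $\kappa_0=0$. Stage $a=1,\dots,d$ has two variables $\kappa_a,\omega_a$ and the $q+1$ constraints
$$
\zeta_{a,0}\le\kappa_a\le\zeta_{a,q-1},\qquad
\omega_a\ge\sum_{i=1}^{j}(\kappa_a-\zeta_{a,i})\quad(j=0,\dots,q-2), \tag{4.1}
$$
where
$$
\zeta_{a,j}=\begin{cases}jq^{a-1}+\kappa_{a-1},&j\text{ even},\\ (j+1)q^{a-1}-1-\kappa_{a-1},&j\text{ odd}.\end{cases}
$$
By induction, $0\le\kappa_a\le q^a-1$ and $jq^{a-1}\le\zeta_{a,j}\le(j+1)q^{a-1}-1$. So for given $\kappa_{a-1}$, stage $a$ is an unbounded polygon with $q$ corners, located at $\kappa_a=\zeta_{a,j}$. Exactly two constraints are active at each corner.

A *clock vertex* is obtained by choosing a corner $j_a$ in every stage. Its $2d$ active slacks are affine coordinates for the clock variables. We put $\kappa=\kappa_d$. This is an integer at every clock vertex, and it is zero when all $j_a=0$.

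**Lemma 4.1.** *At a clock vertex, express $\kappa$ in the active slacks. Each stage has at most one positive coefficient, and some coefficient is positive if and only if $\kappa<N-1$. Releasing the slack with positive coefficient in the lowest such stage leads along an edge to a vertex with value $\kappa+1$. The same holds for negative coefficients, with the condition $\kappa>0$ and the new value $\kappa-1$.*

**Proof.** At corner $j$ of stage $a$, (4.1) gives $\kappa_a=\zeta_{a,j}+s^+-s^-$. Here $s^\pm$ is the active slack whose release leads to corner $j\pm1$, and the term is absent if that corner does not exist. Since $\zeta_{a,j}$ has slope $\pm1$ in $\kappa_{a-1}$, each stage contributes to $\kappa$ at most one coefficient of each sign.

We use induction on $d$, for both signs together; the case $d=0$ is trivial. If a stage below $d$ has a positive coefficient, the lowest one changes $\kappa_{d-1}$ by one unit, and so raises $\kappa=\zeta_{d,j_d}$ by one.

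Otherwise, by the induction hypothesis, $\kappa_{d-1}$ is at the end of its range where $\zeta_{d,j_d}$ is largest. Then $\kappa=(j_d+1)q^{d-1}-1$. If $j_d=q-1$, this equals $N-1$ and no coefficient is positive. If $j_d<q-1$, releasing $s^+$ in stage $d$ leads to $\zeta_{d,j_d+1}=(j_d+1)q^{d-1}$. The argument for negative coefficients is symmetric. ∎

Next we define the counter. For $z\in R^k$ put
$$
\eta_i(z)=z_i-(b-1)\sum_{l>i}z_l,\qquad \pi_i(z)=N-k\,(b-\eta_i(z))-i. \tag{4.2}
$$
Start from $z=0$. A *move* finds the largest $i$ with $\eta_i=\eta_1$, called its *level*, and replaces $z$ by $z+e_i$. The counter halts when $\eta=(b,\dots,b)$. The vectors $z$ that occur are its *states*.

**Lemma 4.2.** *The counter halts, after at least $b^k$ moves. In every state, $N/2\le\pi_l\le N-1$ for all $l$. Before a move of level $i$,*
$$
z_l=b^{\,i-l}z_i\quad(l<i),\qquad \pi_l\ge\pi_i+1\quad(l\ne i). \tag{4.3}
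$$

**Proof.** A move of level $i$ raises $\eta_i$ by one and lowers $\eta_1,\dots,\eta_{i-1}$ by $b-1$. It therefore preserves the order $\eta_1\le\dots\le\eta_k$. Before the move, $\eta_l=\eta_i$ for $l<i$ and $\eta_l\ge\eta_i+1$ for $l>i$. Now (4.3) follows from
$$
\eta_{l+1}-\eta_l=bz_{l+1}-z_l,\qquad \pi_l-\pi_i=k(\eta_l-\eta_i)+i-l .
$$

Suppose that a move of level $i$ is due and $\eta_i=v$. We claim that after $1+b+\dots+b^{i-1}$ moves, all of level at most $i$, we have $\eta_1=\dots=\eta_i=v+1$. We also claim that meanwhile these entries stay in $[v-(i-1)(b-1),\,v+1]$. This is clear for $i=1$. For $i>1$, the first move gives $\eta_i=v+1$ and $\eta_1=\dots=\eta_{i-1}=v+1-b$, and the claim for $i-1$ then applies $b$ times.

Using the claim with $i=k$ and $v=0,\dots,b-1$, we obtain at least $b^k$ moves and $-(k-1)(b-1)\le\eta_l\le b$. Hence $N-1\ge\pi_l\ge N-2k^2b\ge N/2$. ∎

We now join the two parts. Level $i$ has four variables $z_i,r_i,C_i,D_i$. For $i=1,\dots,k$ in turn, define
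$$
\Lambda_i(z,r)=\sum_{l<i}(1+\gamma_l)\,(r_l-b^{\,i-l}z_i),\qquad
\gamma_i=k\Delta_i-\sum_{l<i}(1+\gamma_l)\,b^{\,i-l},
$$
where $\Delta_i$ is chosen so large that, with $\gamma_0=2N$,
$$
\gamma_i>\gamma_{i-1},\qquad |\Lambda_i(z,r)|\le\Delta_i/4\quad\text{for all pairs of states }z,r. \tag{4.4}
$$
This is possible because $\Lambda_i$ does not involve $\Delta_i$. Put
$$
\rho_i=\frac{\gamma_i}{\Delta_i},\qquad \theta_i=\frac1{8\Delta_i},\qquad \alpha_i=\tfrac12-\theta_i,\qquad \beta_i=\tfrac12+\theta_i .
$$
Then $0<\rho_i\le k$, $\theta_i<1/8$, $\varepsilon\rho_i\le1/16$ and $\varepsilon\gamma_i>1$. Define the affine function
$$
\varphi_i=\kappa-\pi_i(z)-\Lambda_i(z,r)/\Delta_i .
$$
Its coefficient of $z_i$ is $-\rho_i$. Level $i$ has the six constraints
$$
\begin{array}{ll}
A_i=1-C_i-D_i\ge0,\qquad & B_i=\alpha_iC_i+\beta_iD_i-\varphi_i-\frac12\ge0,\\[2pt]
C_i\ge0, & D_i\ge0,\\[2pt]
W_i=r_i-z_i\ge0, & U_i=1+\varepsilon\varphi_i-W_i\ge0 .
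\end{array}\tag{4.5}
$$
The objective is $f=-\tau$, where
$$
\tau=\kappa+\sum_{i=1}^k\left(r_i+\gamma_iz_i-\tfrac14C_i\right). \tag{4.6}
$$

Let $y$ collect the $2d+3k$ variables other than $r$. Call a feasible point *basic* if its active slacks, together with $r$, form a system of affine coordinates. At a basic point with active set $J$, there is a unique expression
$$
\tau=\text{const}+\sum_{j\in J}\bar u_js_j+\sum_{l=1}^k\sigma_lr_l. \tag{4.7}
$$
We give the constraints other than the $W_i$ an order of *priority*. First come the $A_i$, then the $B_i$, the $C_i$ and the $D_i$, then the clock constraints by increasing stage, and last the $U_i$. The order within each group is arbitrary.

**Lemma 4.3.** *There are basic points $\bar x^0,\dots,\bar x^T$ with $T\ge Nb^k$, such that each step exchanges one active constraint $h$ for one inactive constraint and is of one of the following kinds. The coefficients are those of (4.7) at the start of the step.*

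*1) Ordinary step: $r$ is unchanged, every active $W_l$ has a negative coefficient, and $h$ has the highest priority among the constraints with positive coefficient.*

*2) Slow step of level $i$: the variable $r_i$ increases and all other variables are unchanged. Here $h=W_i$, $\bar u_h=0$, and every other $W_l$ has a negative coefficient. No active constraint except $h$ involves $r_i$, and*
$$
\sigma_1=\dots=\sigma_{i-1}=0,\qquad\sigma_i=1.
$$

**Proof.** For a state $z^\circ$, the *rest point* has the clock at the vertex with $\kappa=0$, $z=r=z^\circ$, and all $C_l=D_l=0$. Suppose that the next move has level $i$, and let $\pi=\pi_i(z^\circ)$. We construct a round of $2\pi+6>N$ steps which ends at the rest point of $z^\circ+e_i$. By Lemma 4.2 this suffices.

Throughout the round, $C_l,D_l,W_l$ stay active for $l\ne i$. We omit the index $i$ and write
$$
S=k(b-1)\sum_{l>i}W_l,\qquad R=\sum_{l\ne i}\left(\gamma_lW_l+\tfrac14C_l\right),\qquad \gamma'=\frac{\gamma}{1-\varepsilon\rho}.
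$$
Let $\equiv$ denote equality up to an affine function of $r$. From (4.2), (4.5) and (4.6),
$$
\begin{gathered}
\varphi\equiv\kappa+\rho W-S\equiv\alpha C+\beta D-B,\qquad A\equiv-C-D,\\
U\equiv\varepsilon\varphi-W,\qquad \tau+R\equiv\kappa-\gamma W-\tfrac14C.
\end{gathered}\tag{4.8}
$$
The round passes through the types of points in Table 1. The entry "edge" means that the clock is in the interior of the edge joining the values $\pi-1$ and $\pi$.

Table 1. The points of one round

| Type | Active in level $i$ | Clock | $\tau+R\equiv$ | Released |
|---|---|---|---|---|
| 1 | $C,D,W$ | vertex, $\kappa<\pi$ | $\kappa-\gamma W-\frac14C$ | clock, upward |
| 2 | $B,C,D,W$ | edge | $(\alpha-\frac14)C+\beta D-B-(\gamma+\rho)W+S$ | $C$ |
| 3 | $A,B,D,W$ | edge | $(2\theta+\frac14)D-(\alpha-\frac14)A-B-(\gamma+\rho)W+S$ | $D$ |
| 4 | $A,B,W$ | vertex, $\kappa=\pi$ | $(1+\Delta)\kappa+\Delta(\beta A+B-S)$ | $W$ |
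| 5 | $A,B,U$ | vertex, $\kappa=\pi$ | as in type 4 | $A$ |
| 6 | $B,C,U$ | vertex, $\kappa=\pi$ | $(1-\varepsilon\gamma')\kappa+\gamma'U-\frac14C+\varepsilon\gamma'S$ | clock, downward |
| 7 | $B,C,D,U$ | edge | $(\varepsilon\gamma+\varepsilon\rho-1)(B-\alpha C-\beta D)-\frac14C+(\gamma+\rho)U+S$ | $B$ |
| 8 | $C,D,U$ | vertex, $\kappa<\pi$ | as in type 6 | clock, downward, if $\kappa>0$; $U$ if $\kappa=0$ |

*These active sets are basic.* Each has $2d+3k$ elements, so it is enough to see that, for fixed $r$, the active slacks determine $y$. Those of the other levels determine their own variables and $S$. At a clock vertex, the clock slacks determine $\kappa$. Then $W$ or $U$ determines both $W$ and $\varphi$, and the other two slacks determine $C,D$. On an edge, the three active slacks among $A,B,C,D$ determine $C,D,\varphi$. The fourth determines $W$, and hence $\kappa$. Together with the $2d-1$ active clock slacks, $\kappa$ determines the clock.

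*The released constraints are as claimed.* The fourth column follows by substitution in (4.8). For types 4 and 5 we use $-\frac14C\equiv\Delta(\varphi+\beta A+B)$ and $\Delta\rho=\gamma$. For types 6 and 8 we use $(1-\varepsilon\rho)W\equiv\varepsilon(\kappa-S)-U$.

For $l<i$, the coefficient of $W_l$ in $\tau$ is $-\gamma_l$. For $l>i$ it is also negative, since
$$
k(b-1)<\gamma_l,\qquad \varepsilon\gamma'k(b-1)\le\gamma<\gamma_l .
$$
The second estimate holds because $\varepsilon k(b-1)\le1-\varepsilon k\le1-\varepsilon\rho$. Using $\alpha>\frac14$, $\varepsilon\gamma>1$ and Lemma 4.1, we read from the table that the last column obeys the priority rule in every type except type 4.

In type 4, $W$ has coefficient zero, and no other active constraint involves $r_i$. To find the $\sigma_l$, substitute $z_l=r_l-W_l$ and $-\frac14C=\text{const}+\Delta(\varphi+\beta A+B)$ in (4.6). We obtain
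$$
\sigma_l=(1+\gamma_l)-(1+\gamma_l)=0\quad(l<i),\qquad \sigma_i=1+\gamma-\Delta\rho=1 .
$$

*The types follow each other as listed.* We first check the constraints of the clock and of level $i$. By (4.3), $\Lambda_i=0$ at the rest point, so $\varphi=\kappa-\pi$ during the ascent. There $W=0$ and $U=1+\varepsilon\varphi>0$.

- In type 1 the clock rises by unit steps. On the edge from $\pi-1$ to $\pi$, the slack $B$ vanishes at $\varphi=-\frac12$. This is type 2.
- From type 2, $\varphi=-\frac12+\alpha C$. The slack $A$ vanishes at $C=1$, where $\varphi=-\theta$. This is type 3.
- From type 3, $C=1-D$ and $\varphi=-\theta+2\theta D$. The clock reaches $\pi$ at $C=D=\frac12$. This is type 4.
- From type 4, increase $r_i$ by one. Then $W=1$ and $U=0$. This is type 5.
- From type 5, $\varphi=0$ and $C=\frac12-\beta A/(2\theta)$. So $C$ vanishes at $A=\theta/\beta$, where $D=1/(2\beta)$. This is type 6.

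During the descent we have $U=0$, and therefore
$$
\varphi=\frac{\kappa-\pi}{1-\varepsilon\rho}\in(-2N,0],\qquad W=1+\varepsilon\varphi\in(0,1].
$$

- From type 6, $D=(\varphi+\frac12)/\beta$ vanishes when $\kappa$ has fallen by $(1-\varepsilon\rho)/2<1$. This is type 7.
- From type 7, $B=-\varphi-\frac12$ increases until the clock reaches $\pi-1$. This is type 8.
- In type 8 the clock falls by unit steps to zero. Then $U$ is released, and $z_i$ increases, with $\varphi$ decreasing, until $W=0$. This is the next rest point.

It remains to check the other levels. During the round, $(\kappa,z,r)$ stays in the convex hull of the points
$$
(0,z',r')\quad\text{and}\quad(\pi,z^\circ,r'),\qquad z',r'\in\{z^\circ,z^\circ+e_i\}.
$$
By Lemma 4.2 and (4.4), at all these points $-N<\varphi_l\le-\frac34$ for $l\ne i$. Hence $A_l=1$, $B_l\ge\frac14$ and $U_l>\frac12$ throughout.

Types 1 and 8 occur $\pi$ times each and the others once, which gives $2\pi+6$ steps. ∎

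We add the $k+1$ constraints $z_i\ge-1$ and $\sum_a\omega_a+\sum_iz_i\le K$, with $K$ so large that all of them are inactive on this path. The clock variables, $z$, and all $C_i,D_i$ are then bounded. Also $B_i\ge0$ gives $\varphi_i\le1$, so $0\le W_i\le1+\varepsilon$ and $r$ is bounded. Thus the feasible set is a polytope.

For $\Omega>1$, take as Euclidean coordinates
$$
x=(y,\ \Omega r_1,\ \Omega^2r_2,\ \dots,\ \Omega^kr_k). \tag{4.9}
$$
Call a finite run of the algorithm *strict* if the active gradients are independent at all its points and, in every step, the largest multiplier $u_h$ is attained at a single index, $\|p_J\|<cu_h$, and exactly one new constraint becomes active.

**Lemma 4.4.** *Let $c>0$. There are $\Omega$ and positive numbers $\nu_j$ such that, in the coordinates (4.9) and with the slacks $s_j/\nu_j$, the algorithm started at $\bar x^0$ makes a strict run through the active sets of Lemma 4.3.*

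**Proof.** Dividing $s_j$ by $\nu_j$ multiplies $u_j$ by $\nu_j$ and changes no projection. We first take $\nu_j=1$ and let $\Omega\to\infty$.

Consider a step of Lemma 4.3 with active set $J$, and put $I=J\setminus\{h\}$. The gradients $\nabla s_j$, $j\in J$, tend to the independent vectors $(\nabla_ys_j,0)$. By (4.7), $\nabla\tau$ tends to $\sum_j\bar u_j(\nabla_ys_j,0)$. Hence
$$
u_j\to\bar u_j,\qquad p_J\to0. \tag{4.10}
$$

We claim that, in the variables $(y,r)$, a positive multiple of $p_I$ tends to $\bar x^{t+1}-\bar x^t$. For an ordinary step, $p_I$ tends to a vector which leaves $r$ and the slacks in $I$ unchanged. By (2.2) and $\bar u_h>0$, this vector increases $s_h$. Since $\bar x^t$ is basic, the claim follows.

For a slow step of level $i$, let $E_l$ be the unit vector of the coordinate $\Omega^lr_l$, so that $\nabla r_l=\Omega^{-l}E_l$. By (4.7) and Lemma 4.3,
$$
p_I=\Omega^{-i}P_IE_i+\sum_{l>i}\sigma_l\Omega^{-l}P_IE_l .
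$$
No constraint in $I$ involves $r_i$, so $P_IE_i=E_i$. Moreover $\nabla s_j^TE_l=O(\Omega^{-l})$, and the gradients have independent limits, so $P_IE_l=E_l+O(\Omega^{-l})$. Thus
$$
p_I=\Omega^{-i}E_i+\sum_{l>i}\sigma_l\Omega^{-l}E_l+O(\Omega^{-2i-2}).
$$
A displacement by $E_l$ changes $r_l$ by $\Omega^{-l}$. Therefore $\Omega^{2i}p_I$ changes $r_i$ by $1+O(\Omega^{-2})$, and every other entry of $(y,r)$ by $O(\Omega^{-2})$. This proves the claim. In particular $p_I$ increases $W_i$, and (2.2) gives
$$
u_h>0\quad\text{in every slow step, for large }\Omega. \tag{4.11}
$$

Put $x^0=\bar x^0$. Define $x^{t+1}$ by following $p_I$ from $x^t$ until the constraint which enters in Lemma 4.3 vanishes. That slack is positive at $\bar x^t$ and zero at $\bar x^{t+1}$, so the intersection is transversal. By the claim and induction, $x^t\to\bar x^t$ in the variables $(y,r)$, and the step lengths are positive. Hence, for large $\Omega$, each $x^t$ is feasible and has the same active set as $\bar x^t$. Since $f$ is linear, $x^{t+1}$ is the result of Step 3.

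It remains to make Step 2 select $h$. For the constraints other than the $W_l$, choose weights $\nu_j$, independent of $\Omega$, which decrease rapidly in the order of priority. As there are finitely many steps, this can be done so that, in every ordinary step, $\nu_h\bar u_h$ is strictly the largest of the numbers $\nu_j\bar u_j$.

By (4.10), we can then fix $\Omega$ so large that all the preceding conclusions hold and, in every ordinary step:

- $\nu_hu_h$ is strictly the largest of the numbers $\nu_ju_j$ for these constraints;
- $\|p_J\|<c\nu_hu_h$;
- every active $W_l$ has a negative multiplier.

We also take $\Omega$ so large that, in every slow step, all $W_l$ other than $h$ have negative multipliers.

Finally give the $W_l$ a common weight $\nu$. This does not affect the choice in any ordinary step. By (4.11), if $\nu$ is large enough, then in every slow step $\nu u_h$ exceeds both $\|p_J\|/c$ and all other weighted multipliers. ∎

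**Theorem 4.5.** *Let $c>0$, and let $q\ge2$, $d\ge1$, $k\ge1$ be integers with $q^d\ge8k^2$. There is a linear program satisfying H 2.1 and H 2.2, with unit constraint normals and*
$$
n=2d+4k+1,\qquad m=(q+1)d+7k+3,
$$
*on which the algorithm, started at a suitable point of a $k$-dimensional face, takes at least*
$$
\frac{q^{d(k+1)}}{(8k^2)^k}
$$
*iterations. The bound persists under small perturbations of the data and of the starting point within its face. It also holds on the same polytope for $f(x)=\frac12\|x-\hat x\|^2$ with a suitable $\hat x$.*

**Proof.** The run of Lemma 4.4 starts on a face of dimension $k$. It has at least $Nb^k\ge N(N/(8k^2))^k$ steps.

Multiplying all $\nu_j$ by a large common factor preserves the run. We may therefore assume that the rescaled slacks, again denoted by $s_j$, satisfy $\|\nabla s_j\|<1$. Add a variable $\xi$ with $0\le\xi\le1$, and make the replacements
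$$
s_j\ \to\ s_j+\mu_j\xi,\qquad \tau\ \to\ \tau-K'\xi,\qquad\text{where }\mu_j=(1-\|\nabla s_j\|^2)^{1/2}.
$$
All normals now have unit length, and the feasible set is still bounded. While $\xi\ge0$ is kept active, the directions and the old multipliers are unchanged. The new multiplier is $-K'-\sum_j\mu_ju_j$, which is negative throughout the run if $K'$ is large. So the same strict run takes place in $\xi=0$.

For a given sequence of active sets with independent gradients, the multipliers, the directions and the transversal intersection points depend continuously on the data. Hence a strict run survives small perturbations. For generic constant terms, no family of slacks with dependent gradients has a common zero. A small perturbation of these terms thus gives H 2.2.

For the last statement take $\hat x=\Theta\nabla\tau$. As $\Theta\to\infty$, the vector $-\nabla f(x)/\Theta=\nabla\tau-x/\Theta$ tends to $\nabla\tau$ uniformly on $X$. Step 2 is invariant under positive scaling of $f$. The distance to the unconstrained minimizer on each ray tends to infinity, so every step still ends on the boundary. Thus the same active sets occur for large $\Theta$. ∎

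Combining Theorems 3.3 and 4.5, we obtain the main result.

**Theorem 4.6.** *Fix $c>0$, and consider problems satisfying H 2.1 and H 2.2.*

*1) Let $n\ge151$ and $m\ge2n$. The largest number $T(n,m)$ of iterations of the algorithm, over all such linear programs and all feasible starting points, satisfies*
$$
(m/n)^{n^2/200}\le T(n,m)\le(m/n)^{3n^2}.
$$
*The same bounds hold for the objectives $\frac12\|x-\hat x\|^2$.*

*2) Fix $k\ge1$. The largest number of iterations, over all such linear programs with at most $F$ faces and all starting points on faces of dimension at most $k$, is $\Theta(F^{k+1})$ as $F\to\infty$. The implied constants depend only on $k$.*

*The lower bounds hold with unit constraint normals.*

**Proof.** 1) We have $F\le\sum_{i\le n}\binom mi\le(em/n)^n\le(m/n)^{5n/2}$. Theorem 3.3 gives at most $(m/n)^{(5n/2+2)(n+1)}\le(m/n)^{3n^2}$ iterations.

For the lower bound take $d=k=\lfloor(n-1)/6\rfloor$ and $q=\lfloor m/n\rfloor$. Then $k\ge25$, so $8k^2\le2^{k/2}\le q^{k/2}$. Also $k\ge n/7$ and $q\ge(m/n)^{1/2}$. The number of iterations in Theorem 4.5 is at least
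$$
q^{k^2/2}\ge(m/n)^{n^2/196}.
$$
To reach dimension $n$, add at most five variables ranging over $[0,1]$, with positive costs and initial value zero. Their lower bounds are never released. The number of constraints is then at most $(q+8)k+13\le5m/6+13\le m$, and we complete it to $m$ with constraints that are positive on $X$. The run remains strict, so the passage to the quadratic objective is as before.

2) The upper bound is Theorem 3.3. For the lower bound take $d=1$ and $q$ large in Theorem 4.5. The $q+1$ clock constraints involve only $\kappa_1,\omega_1,\xi$. They define a polyhedron in $R^3$, which has $O(q)$ faces by Euler's formula. A face of $X$ is determined by a face of this polyhedron and a subset of the other $7k+3$ constraints. So $X$ has $O(2^{7k}q)$ faces, while the run has at least $q^{k+1}/(8k^2)^k$ steps. Taking $q$ proportional to $F$ completes the proof. ∎

## 5. A Worked Example

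Take $q=2$, $d=5$ and $k=2$, so that $N=32$ and $b=2$. Condition (4.4) holds with
$$
\Delta_1=33,\qquad\gamma_1=66,\qquad\Lambda_2=67(r_1-2z_2),\qquad\Delta_2=1072,\qquad\gamma_2=2010 .
$$
Table 2 lists the six rounds. Its entries are obtained directly from (4.2) and Lemma 4.3.

Table 2. The rounds for $N=32$ and $k=2$

| Round | $z$ | $\eta$ | $(\pi_1,\pi_2)$ | Level | Iterations |
|---|---|---|---|---|---|
| 1 | $(0,0)$ | $(0,0)$ | $(27,26)$ | 2 | 58 |
| 2 | $(0,1)$ | $(-1,1)$ | $(25,28)$ | 1 | 56 |
| 3 | $(1,1)$ | $(0,1)$ | $(27,28)$ | 1 | 60 |
| 4 | $(2,1)$ | $(1,1)$ | $(29,28)$ | 2 | 62 |
| 5 | $(2,2)$ | $(0,2)$ | $(27,30)$ | 1 | 60 |
| 6 | $(3,2)$ | $(1,2)$ | $(29,30)$ | 1 | 64 |

Every round begins on the same two-dimensional face. Rounds 3 and 5 pass through exactly the same sequence of active sets, although the objective decreases strictly in every step. They are separated by a slow step of level 2, whose projected gradient is shorter than any in those two rounds. This is the mechanism of Lemma 3.1.

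## 6. Conclusion

For linear and least-distance problems on nondegenerate polytopes with $m\ge2n$ and $n$ large, Rosen's method with the largest-multiplier rule and a constant positive threshold has worst-case iteration count $(m/n)^{\Theta(n^2)}$. In the linear case, each dimension of the starting face contributes one more power of the number of faces to the worst case. The early release of constraints, which gives the method its global convergence, thus allows it to revisit one face superexponentially often.

The first upper bound of Theorem 3.3 holds for every release rule, but the lower bounds are proved only for the rule in Step 2. The examples are very badly conditioned and say nothing about typical behaviour. They do not cover modified methods such as that of [6], or rules which rescale the multipliers or the threshold by the inverse Gram matrix of the active normals. We do not know whether the rule that releases the constraint giving the longest projected gradient also admits superexponential runs.

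## References

[1] Rosen J B. The gradient projection method for nonlinear programming. Part I. Linear constraints[J]. Journal of the Society for Industrial and Applied Mathematics, 1960, 8(1): 181-217.

[2] Du D Z, Zhang X S. A convergence theorem of Rosen's gradient projection method[J]. Mathematical Programming, 1986, 36: 135-144.

[3] Du D Z, Zhang X S. Global convergence of Rosen's gradient projection method[J]. Mathematical Programming, 1989, 44: 357-366.

[4] Goldfarb D, Lapidus L. Conjugate gradient method for nonlinear programming problems with linear constraints[J]. Industrial & Engineering Chemistry Fundamentals, 1968, 7(1): 142-151.

[5] Zhu Z B, Zhang K C. A new conjugate projection gradient method and superlinear convergence[J]. Acta Mathematicae Applicatae Sinica, 2004, 27(1): 149-161.

[6] Luo Z, Wang L. An improved gradient projection method for constrained optimization problems[J]. Advanced Modeling and Optimization.

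[7] Klee V, Minty G J. How good is the simplex algorithm?[M]. Inequalities III. Academic Press, 1972, 159-175.

[8] Amenta N, Ziegler G M. Deformed products and maximal shadows of polytopes[M]. Advances in Discrete and Computational Geometry, Contemporary Mathematics 223. American Mathematical Society, 1999, 57-90.

[9] Black A E. Exponential lower bounds for many pivot rules for the simplex method. arXiv:2403.04886.

[10] Disser Y, Mosis N. An unconditional lower bound for the active-set method on the hypercube. arXiv:2502.18019.

[11] Bach E, Disser Y, Huiberts S, Mosis N. An unconditional lower bound for the active-set method in almost-linear programming. arXiv:2507.16648.

[12] De Loera J A, Haddock J, Rademacher L. The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential[J]. SIAM Journal on Computing, 2020, 49(1): 138-169.

[13] de Berg M, Bose P, Dobrindt K, et al. The complexity of rivers in triangulated terrains[C]. Proceedings of the 8th Canadian Conference on Computational Geometry, 1996, 325-330.

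[14] Bazaraa M S, Shetty C M. Nonlinear Programming: Theory and Algorithms[M]. New York: Wiley, 1979.
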